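# Competing with Several Lexicographic Preference Trees without Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

When a sales history comes from several kinds of customers, one can cluster it, learn one lexicographic preference tree per cluster, and score each item by its best rank among the $K$ trees. This paper asks whether the benefit of clustering can be obtained without finding the clusters. We first show that, over $n$ attributes, the best two trees are NP-hard to approximate within a factor $2^{n^{1-\varepsilon}}$. We then give a randomised algorithm, polynomial for fixed $K$, that computes a single ranking whose mean rank is within a factor independent of $n$ of the best $K$ trees. It works for every distribution and reads only the marginals on sets of $K$ attributes. This order is the exact threshold: with marginals on $K-1$ attributes, every method loses a factor exponential in $n$. For binary attributes, the best possible factor is $2^{\Theta(K)}$ at order $K$, and $\Theta(K)$ from order $21K$ on.

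## 1 Introduction

An online configurator can guide a customer through a combinatorial catalogue if it knows how to rank the products. Often the only evidence is a list of past sales. Fargier, Gimenez, and Mengin (2018) proposed to learn from such a list a lexicographic preference tree, or LP-tree (Booth et al. 2010), under which the sold items have a small mean rank.

One tree is a poor description of a mixed population. In their application to car configuration, these authors therefore cluster the history with k-means and learn a tree for each cluster. They evaluate the result by the mean, over the items, of the *minimum* of the ranks given by the trees. Their best results are obtained in this way. But k-means does not optimise this score, and to our knowledge no guarantee is known for it with more than one tree. The later complexity analysis of Fargier et al. (2022) concerns a single tree: it bounds the sample complexity, and shows that the best linear tree can be found in polynomial time.

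Our question is whether one has to find the clusters in order to rank about as well as the best $K$ trees, and if not, what one has to know about the sales. It turns out that good clusters are very hard to find, and that they are not needed. It suffices to know the marginals of order $K$, that is, how often each combination of $K$ attribute values is sold. The table gives the best factor by which one ranking, computed from the marginals of order $\ell$, can approach the best $K\ge2$ trees over $n$ binary attributes, for large $n$.

| Order of the marginals | Lower bound, for any method | Achieved in time $n^{O(\ell)}$ |
|---|---|---|
| $\ell\le K-1$ | $2^{n/K}/n^{O(K)}$ | |
| $\ell=K$ | $(1-o(1))\,2^{K-2}$ | $O(8^K)$ |
| $\ell\ge 21K$ | $(K+1)/2$ | $O(K)$ |

The algorithm also handles non-binary attributes and competes with trees that have several attributes per node, however many nodes they have. For fixed order and domain size, its output supports the queries that make LP-trees useful for recommendation.

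Escaping hardness by changing the representation is an idea due to Pitt and Valiant (1988), who learn $K$-term DNF formulas as $K$-CNF formulas. Their translation has about $n^K$ clauses. This is harmless when all examples satisfy the target, but here an atypical sale may violate all the clauses and be charged $n^K$ times. Our main technical step removes this factor, at all scales of rank simultaneously.

The closest result in spirit that we know is by Gao et al. (2025), who seek a set of small volume and prescribed probability under an arbitrary distribution. They compete with Euclidean balls and their unions, and they too separate proper from improper learning. Their volume ratio grows with the dimension and concerns one probability level. The mean rank aggregates all levels, like the mass-volume curve of Clémençon and Thomas (2018). Finally, Chen and Moitra (2019) learn mixtures of $K$ uniform distributions on subcubes from moments of order $O(\log K)$. Our lower bound shows that order $K$ is necessary when nothing is assumed about the distribution.

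Section 2 gives the definitions and Section 3 the hardness result. Section 4 shows that $K$ trees can be replaced with one list of short patterns, and Section 5 shows how to find such a list. Section 6 proves the lower bounds of the table.

## 2 Lexicographic preference trees and forests

### Notations

There are $n$ attributes, each with at least $2$ and at most $d$ values. An *outcome* instantiates all of them, and $\Omega$ is the set of outcomes. A *pattern* is a partial instantiation, which we identify with the set of outcomes that extend it. Its *order* is the number of attributes it assigns. Thus $\Omega$ is the pattern of order $0$. A pattern of order $1$ is a *literal*. We write $\mathcal P_\ell$ for the set of patterns of order at most $\ell$, and $N=|\mathcal P_\ell|\le(nd+1)^\ell$. A *box* is a product of non-empty subsets of the domains.

The *marginals of order $\ell$* of a distribution $p$ on $\Omega$ are the numbers $p(c)$ for $c\in\mathcal P_\ell$. A history $\mathcal H$ is a multiset of outcomes, with empirical distribution $p_{\mathcal H}$. In a linear order on $\Omega$, the best outcome has rank $1$. We do not normalise ranks.

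### LP-trees

Each node of an LP-tree is labelled with an attribute, or with at most $k$ attributes in a $k$-LP-tree (Bräuning and Hüllermeier 2012). Every attribute appears once on every branch. A node orders the instantiations of its label. This order, and the branch to follow, may depend on the values met so far. Two outcomes are compared at the first node where they differ. A tree is *linear* if it has a single branch and unconditional orders.

A tree has *width* at most $D$ if each label has at most $D$ instantiations. A $k$-LP-tree has width at most $d^k$, and an ordinary LP-tree over binary attributes has width $2$.

Follow the branch of the best outcome, and let $C^j$ be the pattern that gives the labels of the first $j$ nodes their values in that outcome. We call $\Omega=C^0\supset C^1\supset\cdots$ the *top patterns* of the tree. The last one is a singleton. We will use two immediate properties:

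$$\text{the outcomes of }C^j\text{ have ranks }1,\dots,|C^j|,\qquad |C^{j+1}|\ge |C^j|/D. \tag{1}$$

### Forests

We call a family of $K$ trees $\mathcal L_1,\dots,\mathcal L_K$ a *$K$-forest*. Following Fargier, Gimenez, and Mengin (2018, Section 6), the rank of $o$ in the forest is
$$r(o)=\min_i \mathsf{rank}(\mathcal L_i,o).$$
We write $\mathsf{OPT}_{K,D}(p)$ for the minimum of $E_p[r]$ over the $K$-forests of width at most $D$. Minimising $E_{p_{\mathcal H}}[r]$ amounts to choosing the clusters and their trees jointly.

**Example 1.** Divide $n$ binary attributes into two halves $\mathbf Y$ and $\mathbf Z$. Half of the customers set $\mathbf Y$ to $0$ and choose $\mathbf Z$ uniformly, and the others do the converse. Two linear trees give $r\le 2^{n/2}$ on every sale. But every literal has probability at least $1/4$, so a single LP-tree has mean rank at least $2^n/8$.

Suppose that $p$ is a mixture of distributions $p_1,\dots,p_K$, where $p_i$ decreases along a tree $\mathcal L_i$ of width at most $D$. Then $\mathcal L_i$ minimises the mean rank under $p_i$, so no linear order has mean rank below $\mathsf{OPT}_{K,D}(p)$ under $p$. In this case, competing with forests means competing with all rankings. None of our results assumes that $p$ has this form.

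## 3 The hardness of clustering

Over binary attributes, two ordinary LP-trees with the same top patterns give ranks within a factor $2$ of each other, by (1). The best linear tree, computed by Fargier et al. (2022), is therefore a $2$-approximation for $K=1$. A second tree changes the situation completely.

We use two known results. First, it is NP-complete to decide whether a graph contains a *biclique of size $h$*, that is, two disjoint sets of $h$ vertices with all edges between them (Garey and Johnson 1979, problem GT24). Second, call *Almost-ETH* the hypothesis that, for every $\gamma>0$, 3SAT on $v$ variables cannot be solved in time $O(2^{v^{1-\gamma}})$. Under this hypothesis, no polynomial-time algorithm, given a graph $(V,E)$ and an integer $s$, distinguishes the case where there is an $s$-clique from the case where any $s$ vertices span at most $\lambda\binom s2$ edges, with $\lambda=2^{-\sqrt{\log_2|V|}}$ (Manurangsi 2026, Theorem 1).

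**Proposition 1.** *Fix $\varepsilon>0$, $D\ge2$ and $t\ge2$. Consider the task of finding, given a history over $n$ binary attributes, a $t$-forest of width at most $D$ whose empirical mean rank is at most $2^{n^{1-\varepsilon}}$ times that of the best two linear LP-trees. This task is NP-hard for $t=2$. Under Almost-ETH, it has no polynomial-time algorithm for any $t$.*

*Proof.* Take a graph $(V,E)$ and $2\le h\le|V|$. Create $\kappa$ binary attributes for each vertex, called its copies, so that $n=\kappa|V|$. For each independent set $I$ with $|I|\le t$, put in $\mathcal H$ the outcome $o_I$ that has value $1$ exactly on the copies of $I$. Then $|\mathcal H|\le(|V|+1)^t$.

Suppose that $(A,B)$ is a biclique of size $h$. Take a linear tree that starts with the copies of $A$ and prefers $0$, and a similar tree for $B$. Every independent set misses $A$ or misses $B$, so the mean rank is at most $2^{n-h\kappa}$.

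Suppose instead that the graph has the following property.

$(*)$ For any $t'\le t$ sets of $h$ vertices, and any set $W$ of at most $t-t'$ vertices, some independent set of size at most $t'$ meets each of the $t'$ sets and avoids $W$.

Consider any $t$-forest. In each tree, take the largest top pattern of size less than $2^{n-(h-1)\kappa}$. It has size at least $2^{n-(h-1)\kappa}/D$, and it assigns copies of at least $h$ vertices. If it assigns a $1$, put the corresponding vertex in $W$. Otherwise, select $h$ of these vertices as one of the sets. Property $(*)$ gives an outcome $o_I\in\mathcal H$ outside all $t$ patterns. By (1), the mean rank is at least $2^{n-(h-1)\kappa}/(D|\mathcal H|)$.

The ratio between the two cases is $2^\kappa/(D|\mathcal H|)$. It exceeds $2^{n^{1-\varepsilon}}$ on large graphs when $\kappa$ is a sufficiently large fixed power of $|V|$. It remains to check $(*)$ on negative instances.

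Let $t=2$, and assume that there is no biclique of size $h$. The cases $t'\le1$ are trivial since $h\ge2$. Two sets of $h$ vertices either share a vertex or have a non-adjacent pair between them, which settles $t'=2$.

For general $t$, start from Manurangsi's problem and let $h=\lfloor s/2\rfloor$. An $s$-clique contains a biclique of size $h$. In a negative instance, draw one vertex uniformly and independently from each of the $t'$ sets. Two of them are adjacent with probability at most $2\lambda\binom s2/h^2\le6\lambda$, and each lies in $W$ with probability at most $t/h$. So $(*)$ holds as soon as $3t^2\lambda+t^2/h<1$. This fails only when $s$ is bounded by a function of $t$, and such instances can be solved by enumeration. □

## 4 Replacing a forest with a list of patterns

### Pattern lists

We must therefore look for another kind of ranking. Sorting the items of $\mathcal H$ by frequency does well on $\mathcal H$, but says nothing about other outcomes. We want a ranking whose quality is certified by the marginals alone.

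A *pattern list* is a sequence $L=(c_1,c_2,\dots)$ of members of $\mathcal P_\ell$ that covers $\Omega$. It can be read as a list of defects, the most serious first, much like a decision list (Rivest 1987). It defines a lexicographic order $\succ_L$: at the first pattern that contains exactly one of two outcomes, the other outcome wins. Remaining ties are broken in a fixed way.

Let $\mathsf{pos}(x)$ be the index of the first pattern that contains $x$, and let $V_j=|\Omega\setminus(c_1\cup\dots\cup c_j)|$. Define
$$\mathsf{cost}_L(x)=\sum_{j\le \mathsf{pos}(x)}p(c_j),\qquad \Phi_p(L)=\sum_{x\in\Omega}\mathsf{cost}_L(x)=\sum_j p(c_j)V_{j-1}.$$
Deleting repetitions and appending the unused patterns increases no cost. When convenient, we may thus assume that a list is a permutation of $\mathcal P_\ell$.

**Proposition 2.** *Let $\pi$ map each outcome $x$ to an index such that $x\in c_{\pi(x)}$, and let $\succ$ prefer the outcomes with larger $\pi$. Then*
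$$E_p[\mathsf{rank}(\succ,\cdot)]\le\sum_{x\in\Omega}\ \sum_{j\le\pi(x)}p(c_j).$$
*In particular, $E_p[\mathsf{rank}(\succ_L,\cdot)]\le\Phi_p(L)$.*

*Proof.* The mean rank equals $\sum_x p(\{o: x\succeq o\})$. If $x\succeq o$, then $\pi(o)\le\pi(x)$, so $o\in c_1\cup\dots\cup c_{\pi(x)}$. For the last claim, take $\pi=\mathsf{pos}$. □

**Example 2.** In Example 1, list all the patterns that give value $1$ to one attribute of $\mathbf Y$ and one of $\mathbf Z$, and then $\Omega$. This gives $\Phi_p(L)<2^{n/2+1}$. But if the all-ones outcome is sold occasionally, its probability is counted in each of these $n^2/4$ patterns.

### Covering with few overlaps

To avoid this overcounting, we cover only most of the outcomes that should be rejected. The next result shows that the uncovered fraction can be made to shrink much faster than the overlaps grow. For $\ell\ge K$, let
$$a(K,\ell)=\begin{cases}8&\text{if }\ell\ge21K,\\ 42K(125/16)^K&\text{otherwise.}\end{cases}$$

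**Proposition 3.** *Let $\ell\ge K$. There are numbers $\mu_0,\mu_1,\dots$ with $\sum_t2^{-t}\mu_t\le a(K,\ell)$ such that the following holds. For all patterns $A_1,\dots,A_K,C_1,\dots,C_K$, of any order, and every integer $t\ge0$, some family $\mathcal F\subseteq\mathcal P_\ell$ satisfies:*

1. *each member of $\mathcal F$ is disjoint from $G=C_1\cup\dots\cup C_K$;*
2. *for each $j$, $\mathcal F$ covers all but at most $4^{-t}|A_j|$ outcomes of $A_j\setminus G$;*
3. *each outcome of $\Omega$ belongs to at most $\mu_t$ members of $\mathcal F$.*

*Proof.* For $t=0$, take $\mathcal F=\emptyset$ and $\mu_0=0$. Let $t\ge1$.

*Probes.* We read the attributes of an outcome $x$ one at a time, and say that $C_i$ is *refuted* once a value read contradicts it. A *probe with guess $A_j$* has two counters, $\mathit{reads}$ and $\mathit{hits}$, initially $0$. It repeats the following steps.

- If every $C_i$ is refuted, *succeed*. Otherwise, if $\mathit{reads}\ge3(\mathit{hits}+t)$, *abort*.
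- Let $C_i$ be the first unrefuted pattern. Let $X$ be the first unread attribute that $C_i$ assigns and to which $A_j$ does not assign the same value. If there is none, *stall*.
- Read $x[X]$, and count a hit if this value contradicts $C_i$.

We always have $\mathit{reads}\le3(\mathit{hits}+t)$, and each hit refutes a new $C_i$. If $x\in A_j$ and the probe stalls, then $x\in C_i$.

Let $x$ be uniform in $A_j$, possibly conditioned on values read before the probe starts. Given the past, $x[X]$ is either uniform in its domain or forced by $A_j$ to contradict $C_i$. So each read is a hit with conditional probability at least $1/2$. It follows that
$$(8/5)^{\mathit{reads}}\,4^{-\mathit{hits}}$$
is a non-negative supermartingale with initial value $1$. Since $(8/5)^3>4$, its value is at least $4^t$ when the probe aborts. Hence the probe aborts with probability at most $4^{-t}$.

*Patterns of order $K$.* For every $j$ and every $x$, run the probe with guess $A_j$ from scratch. If it succeeds, keep for each $C_i$ the first literal that refuted it, and add the resulting pattern to $\mathcal F$. This pattern has order at most $K$ and contains $x$. Properties 1 and 2 follow.

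The pattern includes the literals of all the hits. So if it contains an outcome $o$, the whole run is determined by $j$, $o$ and the times of the hits: a hit returns the value of $o$, and any other read returns the value of the current $C_i$. For every $z\in(0,1]$, property 3 therefore holds with
$$\mu_t=K\sum_{h\le K}\binom{3(K+t)}{h}\le Kz^{-K}(1+z)^{3(K+t)}. \tag{2}$$
Taking $z=1/4$ gives $2^{-t}\mu_t\le K(125/16)^K(125/128)^t$. The sum over $t\ge1$ is at most $42K(125/16)^K$.

*Patterns of order $21K$.* For $t>6K$, keep the family above. Since $(17/16)^3<6/5$, taking $z=1/16$ in (2) gives
$$\sum_{t>6K}2^{-t}\mu_t\le K\left(\tfrac{96}5\right)^K\sum_{t>6K}\left(\tfrac35\right)^t\le\tfrac32K\left(\tfrac9{10}\right)^K\le6 .$$

For $1\le t\le6K$, divide the guesses into at most $t$ groups of size at most $g=\lceil K/t\rceil$. Note that $gt\le6K$. For each group and each $x$, run the probes of the group in succession, resetting the counters but remembering the values read. If one succeeds, add to $\mathcal F$ the pattern of *all* the values read.

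There are at most $K$ hits in total, so this pattern has order at most $3(K+gt)\le21K$. Property 1 is clear. Property 2 follows by conditioning on the values read before the probe with guess $A_j$. The patterns produced by one group are leaves of one decision tree, so they are disjoint, and we can take $\mu_t=t$. Finally, $\sum_t t2^{-t}=2$. □

### From a forest to a list

We now combine these families over all scales of rank. Let $\Gamma=\Gamma(K,\ell)=21K\,a(K,\ell)$. Thus $\Gamma=O(8^K)$ for $\ell\ge K$, and $\Gamma=168K$ for $\ell\ge21K$.

**Proposition 4.** *Let $\ell\ge K$. For every $K$-forest of width at most $D$, there is a pattern list $L^*$ such that $\Phi_p(L^*)\le\Gamma D\,E_p[r]$ for every distribution $p$.*

*Proof.* For $s\ge0$, let $C_{i,s}$ be the largest top pattern of $\mathcal L_i$ of size at most $2^s$, and let $G_s=\bigcup_iC_{i,s}$. These sets increase with $s$, and $G_S=\Omega$ for $S=\lceil\log_2|\Omega|\rceil$. By (1),
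$$o\notin G_s\ \Longrightarrow\ 2^s<D\,r(o). \tag{3}$$
For $0\le s<S$, let $\mathcal F_{s,t}$ be the family given by Proposition 3 for $A_j=C_{j,s+1}$ and $C_i=C_{i,s}$.

We build $L^*$ in stages $q=S-1,\dots,0$. Stage $q$ appends the members of $\mathcal F_{s,s-q}$ for all $s$ with $q\le s<S$. After stage $0$, we append $\Omega$.

An outcome outside $G_q$ lies in $G_{s+1}\setminus G_s$ for some $s=q+t$ with $t\ge0$. So the number of outcomes left uncovered after stage $q$ is at most
$$K2^q+\sum_{t\ge0}K2^{q+t+1}4^{-t}=5K2^q .$$
Hence $V_{j-1}\le10K2^q$ for every pattern $c_j$ of stage $q$. This includes the first stage, as $|\Omega|\le2^S$. For the final pattern, $V_{j-1}\le5K$.

An outcome $o$ belongs to at most $\mu_t$ members of $\mathcal F_{s,t}$, and to none if $o\in G_s$. Using (3),
$$\sum_{j:\,o\in c_j}V_{j-1}\le5K+\sum_{s:\,2^s<Dr(o)}\ \sum_{t\ge0}10K2^{s-t}\mu_t\le5K+20K\,a(K,\ell)\,D\,r(o)\le\Gamma D\,r(o).$$
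The expectation of the left-hand side under $p$ is $\Phi_p(L^*)$. □

## 5 A learning algorithm

The list $L^*$ is built from a forest that we cannot find. However, minimising $\Phi_p$ is an instance of *min-sum set cover*, for which the following is known (Feige, Lovász, and Tetali 2004; with costs on the sets, Munagala et al. 2005). Let points $x$ have rational weights $w(x)\ge0$. Take the sets of cost zero first, and then repeatedly take the set with the largest newly covered weight per unit cost. This *greedy list* minimises $\sum_xw(x)\,\mathsf{cost}_L(x)$ within a factor $4$.

Here the points are all the outcomes. A greedy step would have to count the models of a CNF formula. Sampling $\Omega$ uniformly does not help, because the outcomes that matter may be exponentially rare, as in Example 1. We first need to know where to sample.

### Splitting the domain

Algorithm 1 partitions $\Omega$ into boxes, each of which is either small or contained in a rarely sold pattern. Its recursion is modelled on the algorithm of Ehrenfeucht and Haussler (1989) for decision trees of bounded rank.

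---
**Algorithm 1:** $\mathsf{Split}(B,\sigma)$, for a threshold $\Lambda$

**Input:** a box $B$ and a pattern $\sigma\supseteq B$
**Output:** a set of (box, pattern) pairs, or failure

1. $\mathcal B\leftarrow\emptyset$
2. **while** $p(\sigma)|B|>\Lambda$ **do**
   - **if** $\sigma$ has order $\ell$ **then** fail
   - find a literal $u$, on an attribute not assigned by $\sigma$, such that $B\cap u\neq\emptyset$ and $\mathsf{Split}(B\cap u,\sigma\cap u)$ succeeds; **if** there is none **then** fail
   - add the pairs returned by that call to $\mathcal B$; $\ B\leftarrow B\setminus u$
3. **if** $B\ne\emptyset$ **then** add $(B,\sigma)$ to $\mathcal B$
4. **return** $\mathcal B$
---

**Proposition 5.** *$\mathsf{Split}(\Omega,\Omega)$ performs $(nd)^{O(\ell)}$ operations. If it succeeds, it returns at most $(nd+1)^\ell$ pairs $(B,\sigma)$ whose boxes partition $\Omega$, with $B\subseteq\sigma\in\mathcal P_\ell$ and $p(\sigma)|B|\le\Lambda$. It succeeds whenever $\Lambda\ge D\cdot\mathsf{OPT}_{K,D}(p)$ for some $K\le\ell$ and some $D$.*

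*Proof.* Each iteration removes a value from a side of $B$. So a call makes at most $nd$ iterations, each with at most $nd$ recursive calls, and the recursion has depth at most $\ell$. The first two claims follow.

For the last claim, fix an optimal forest. Say that $\mathcal L_i$ is *excluded* at $(B,\sigma)$ if every outcome of $\sigma$ has rank at least $|B|/D$ in $\mathcal L_i$. This remains true when $B$ or $\sigma$ shrinks. We prove, by downward induction on the order $j\le K$ of $\sigma$, that a call with at least $j$ excluded trees succeeds.

Consider any iteration of its loop. If all $K$ trees were excluded, we would have $E_p[r]\ge p(\sigma)|B|/D>\Lambda/D$, a contradiction. So some $\mathcal L_i$ is not excluded. In particular, $j<K\le\ell$ and $|B|>1$.

Let $C$ be the smallest top pattern of $\mathcal L_i$ that contains $B$, and let $C'$ be the next one. Some literal $u$ meets $B$ and contradicts $C'$. By (1), every outcome of $u$ has rank greater than $|C'|\ge|B|/D$ in $\mathcal L_i$. The attribute of $u$ is not assigned by $\sigma$, since otherwise $\sigma\subseteq u$ and $\mathcal L_i$ would be excluded. At least $j+1$ trees are excluded at $(B\cap u,\sigma\cap u)$, so that call succeeds by induction. Hence the iteration does not fail. □

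### Choosing the list

We will draw the same number of points from each box, in the spirit of Karp and Luby (1983). For the sample to be reliable, the costs within each box must be bounded. A simple modification of the list ensures this.

Let $L_0$ list $\mathcal P_\ell$ by increasing probability. The *date* of an entry of a list is the sum of the probabilities up to and including that entry. Given a list $L$, let $L^+$ be obtained by merging $L$ and $L_0$ by increasing date, and then deleting repetitions. The entries of date at most $\theta$ have total probability at most $\theta$ in each of the two lists. So a pattern of date $\theta$ in either list has date at most $2\theta$ in $L^+$. In particular,
$$\text{every }\sigma\in\mathcal P_\ell\text{ has date at most }2Np(\sigma)\text{ in }L^+. \tag{4}$$

---
**Algorithm 2:** Learn a pattern list

**Input:** the marginals of order $\ell$ of $p$, and $\delta\in(0,1/2]$
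**Output:** a pattern list

1. run $\mathsf{Split}(\Omega,\Omega)$ with $\Lambda=1,2,4,\dots$ until it succeeds; let $M$ be the number of boxes
2. $T\leftarrow\lceil MN^2\ln(2\cdot N!/\delta)\rceil$
3. from each box $B$, draw $T$ independent uniform outcomes, each with weight $|B|/T$
4. $L\leftarrow$ the greedy list for these points, with sets $c\in\mathcal P_\ell$ of cost $p(c)$, followed by the unused patterns
5. **return** $L^+$
---

The following is our main result. Note that the algorithm is told neither $K$ nor $D$.

**Proposition 6.** *Let $p$ be any distribution. Algorithm 2 performs $(nd)^{O(\ell)}\log(1/\delta)$ arithmetic operations. With probability at least $1-\delta$, its output satisfies, for all $K\le\ell$ and all $D$,*
$$E_p[\mathsf{rank}(\succ_{L^+},\cdot)]\ \le\ \Phi_p(L^+)\ \le\ 17\,\Gamma(K,\ell)\,D\cdot\mathsf{OPT}_{K,D}(p).$$
*The factor is $O(8^KD)$ for $\ell\ge K$, and $O(KD)$ for $\ell\ge21K$.*

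*Proof.* Write $\mathsf{OPT}$ for $\mathsf{OPT}_{K,D}(p)$, which is at least $1$. By Proposition 5, line 1 ends with $\Lambda\le2D\cdot\mathsf{OPT}$. It takes $O(n\log d)$ trials, since any $\Lambda\ge|\Omega|$ succeeds. The bound on the number of operations follows.

Let $\sigma_x$ be the pattern paired with the box that contains $x$. For a permutation $J$ of $\mathcal P_\ell$, let
$$f_J(x)=\min\{\mathsf{cost}_J(x),\,Np(\sigma_x)\}.$$
By the properties of merging, $\mathsf{cost}_{J^+}\le2f_J$.

For a function $f$, write $\Sigma(f)$ for its sum over $\Omega$ and $\widehat\Sigma(f)$ for its weighted sum over the sample. Then $\widehat\Sigma(f_J)$ has expectation $\Sigma(f_J)$, and is a sum of $MT$ independent terms in $[0,N\Lambda/T]$. By Hoeffding's inequality, it deviates from its expectation by more than $\Lambda$ with probability at most $2e^{-2T/(MN^2)}\le\delta/N!$. So, with probability at least $1-\delta$,
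$$|\widehat\Sigma(f_J)-\Sigma(f_J)|\le\Lambda\quad\text{for all }J.$$

Assume this event. Let $L^*$ be the list of Proposition 4 for an optimal forest, turned into a permutation. Comparing the greedy list $L$ with $(L^*)^+$ on the sample, we get
$$\widehat\Sigma(f_L)\le\widehat\Sigma(\mathsf{cost}_L)\le4\widehat\Sigma(\mathsf{cost}_{(L^*)^+})\le8\widehat\Sigma(f_{L^*})\le8\Phi_p(L^*)+8\Lambda .$$
Therefore
$$\Phi_p(L^+)\le2\Sigma(f_L)\le16\Phi_p(L^*)+18\Lambda\le(16\Gamma+36)\,D\cdot\mathsf{OPT}. \tag{5}$$
Since $\Gamma\ge168$, the result follows from Proposition 2. □

### Recommendation queries

Comparing two outcomes under a pattern list is easy. A configurator also needs the best completion of a partial instantiation, which for a general list is a satisfiability problem. We can restore this query at almost no cost in mean rank.

**Proposition 7.** *Fix $\ell$ and $d$. The result of Algorithm 2 can be converted in polynomial time into a linear order with the same guarantee $17\Gamma D\cdot\mathsf{OPT}_{K,D}(p)$, for which one can compute in polynomial time the rank of an outcome, the outcome of a given rank, and the best completion of a partial instantiation.*

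*Proof.* Let $L^+=(c_1,\dots,c_N)$. We refine each pair $(B,\sigma)$ of line 1 in rounds, starting with $B$ as the only *open* box. In a round, for each open box $B'$, find the first $c_j$ that meets $B'$. Close $B'\cap c_j$ with label $j$. Divide $B'\setminus c_j$ into at most $\ell$ open boxes, according to the first literal of $c_j$ that is violated.

Each round closes at least a fraction $d^{-\ell}$ of the open outcomes. After $R=\lceil d^\ell\ln(MN)\rceil$ rounds, at most $|B|/(MN)$ outcomes of $B$ remain open. We label their boxes with the index of $\sigma$. There are at most $M(\ell+1)^R$ boxes in all, a number polynomial in $n$.

Order the boxes by decreasing label, and order each box lexicographically in a fixed way. On closed boxes, the label equals $\mathsf{pos}$. By Proposition 2 and (4), the mean rank is at most
$$\Phi_p(L^+)+\sum_{(B,\sigma)}\frac{|B|}{MN}\,2Np(\sigma)\le\Phi_p(L^+)+2\Lambda.$$
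By (5), this is at most $(16\Gamma+40)D\cdot\mathsf{OPT}\le17\Gamma D\cdot\mathsf{OPT}$.

To pass between outcomes and ranks, add up the sizes of the preceding boxes and use mixed-radix arithmetic within a box. The best completion of a partial instantiation lies in the first box compatible with it, where each free attribute takes its first available value. □

### Learning from a sales history

Proposition 6 applies directly to $p_{\mathcal H}$, where it contrasts with Proposition 1. Because its bound is certified by the marginals, it also extends to future sales. Let $U$ be the uniform distribution on $\Omega$.

**Proposition 8.** *Let $\mathcal H$ consist of $m$ independent draws from $p$, let $K\le\ell$, and let $\varepsilon=8d^\ell\ln(2N/\delta)/m$. Run Algorithm 2 on $\tilde p=(p_{\mathcal H}+\varepsilon U)/(1+\varepsilon)$. With probability at least $1-2\delta$,*
$$E_p[\mathsf{rank}(\succ_{L^+},\cdot)]\le68\,\Gamma D\,\big(\mathsf{OPT}_{K,D}(p)+\varepsilon|\Omega|\big).$$

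*Proof.* Let $\eta=\varepsilon d^{-\ell}$. If $p(c)\ge\eta$, the Chernoff bound gives $p_{\mathcal H}(c)\ge p(c)/2$, except with probability $e^{-m\eta/8}=\delta/(2N)$. If $p(c)<\eta$, then $p(c)\le\varepsilon U(c)$. So, except with probability $\delta/2$, we have $p(c)\le2(1+\varepsilon)\tilde p(c)$ for all $c\in\mathcal P_\ell$.

Fix an optimal forest for $p$. The variable $Y=r/|\Omega|$ lies in $[0,1]$, so $E[e^Y]\le e^{2E[Y]}$. By Markov's inequality, $E_{p_{\mathcal H}}[r]\le2E_p[r]+\eta|\Omega|$, except with probability $e^{-m\eta}\le\delta/2$.

When these two events and that of Proposition 6 hold,
$$\Phi_p(L^+)\le2(1+\varepsilon)\Phi_{\tilde p}(L^+)\le34\Gamma D\big(E_{p_{\mathcal H}}[r]+\varepsilon|\Omega|\big)\le68\Gamma D\big(E_p[r]+\varepsilon|\Omega|\big).$$
We conclude with Proposition 2. □

For fixed $\ell$ and $d$, a given $\varepsilon$ is thus reached with a number of sales logarithmic in $n$.

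## 6 The order of the marginals

We finally show that the order $K$ cannot be lowered, and that both regimes of Proposition 6 are inherent in the problem.

Consider $n$ binary attributes. A *rule* maps the marginals of order $\ell$ to a linear order on $\Omega$. It may be randomised and take any amount of time. Let $\rho(n,K,\ell)$ be the infimum of the factors $\rho$ for which some rule has expected mean rank at most $\rho\cdot\mathsf{OPT}_{K,2}(p)$ for every $p$. This quantity is non-increasing in $\ell$. The rule that minimises $\Phi_p$ shows that $\rho(n,K,\ell)\le2\Gamma(K,\ell)$ for $\ell\ge K$.

The idea of the lower bounds is that $K-1$ large clusters can cancel every trace that a small $K$-th cluster leaves on the marginals.

**Proposition 9.** *Let $2\le K\le n$, $b=\lfloor n/K\rfloor$ and $W=(K-1)2^K(n+1)^K$. Then $\rho(n,K,\ell)\ge(K+1)/2$ for every $\ell$, and*
$$\rho(n,K,K-1)\ge\frac{2^{b-1}}{W},\qquad \rho(n,K,K)\ge\frac1{2^{2-K}+2^{1-b}W}.$$

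*Proof.* If $p$ is uniform on $K$ outcomes, then $\mathsf{OPT}_{K,2}(p)=1$, while every linear order has mean rank at least $(K+1)/2$. This gives the first bound.

For the other two, let $\ell=K-1+\theta$ with $\theta\in\{0,1\}$. Divide the attributes into blocks $\mathbf Y_1,\dots,\mathbf Y_{K-1},\mathbf Z$ of size at least $b$. On a block, let $U$ be the uniform distribution and $e_y$ the point mass at $y$, where $0$ and $1$ denote the constant instantiations. For an instantiation $z$ of $\mathbf Z$, with complement $\bar z$, define the signed measure
$$\tau_z=(U-e_0)^{\otimes(K-1)}\otimes e_z+\theta\left(\frac{e_1-e_0}2\right)^{\otimes(K-1)}\otimes e_{\bar z}.$$
Its total mass is $0$.

*The marginals of order $\ell$ of $\tau_z$ do not depend on $z$.* Consider a set of at most $\ell$ attributes. If it misses some $\mathbf Y_i$, the marginal vanishes. If it misses $\mathbf Z$, the marginal does not involve $z$. Otherwise $\theta=1$, and the set has exactly one attribute in each block. On one attribute, $U-e_0=(e_1-e_0)/2$. So the marginal is $((e_1-e_0)/2)^{\otimes(K-1)}\otimes(e_0+e_1)$.

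*Turning $\tau_z$ into a distribution.* Expanding the products, $\tau_z$ is the sum of
$$\nu_z=U^{\otimes(K-1)}\otimes e_z+\theta\,2^{1-K}\,e_1^{\otimes(K-1)}\otimes e_{\bar z}$$
and of fewer than $2^K$ terms $\alpha\,e_0\otimes q$. In each of these terms, $|\alpha|\le1$, the factor $e_0$ is on some block $\mathbf Y_i$, and $q$ is a distribution on the other attributes.

Replace each such $q$ with the signed measure obtained by deleting the characters of degree above $K$ from the Fourier expansion of its density with respect to the uniform distribution. This preserves the marginals of order $K$. All Fourier coefficients of a probability density lie in $[-1,1]$, so the new density is at most $(n+1)^K$ in absolute value. The modified term is thus bounded pointwise, in absolute value, by $(n+1)^K\beta_i$, where $\beta_i$ is the uniform distribution on the pattern $\mathbf Y_i=0$.

Let $\tau'_z$ be the sum of $\nu_z$ and the modified terms, and let
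$$p_z=\frac1W\Big(\tau'_z+2^K(n+1)^K\sum_{i<K}\beta_i\Big).$$
The measure $p_z-\nu_z/W$ is non-negative and is carried by the patterns $\mathbf Y_i=0$. As $p_z$ has total mass $1$, it is a distribution. Its marginals of order $\ell$ do not depend on $z$.

*Comparing the ranks.* Take $K$ linear trees that have, respectively, $\mathbf Y_1=0,\dots,\mathbf Y_{K-1}=0$ and $\mathbf Z=z$ among their top patterns. The outcomes in these patterns have $r\le2^{n-b}$, and the others have total probability $\theta2^{1-K}/W$. So
$$\mathsf{OPT}_{K,2}(p_z)\le2^{n-b}+\theta\,2^{n+1-K}/W.$$
On the other hand, a rule receives the same input for all $z$, and the average of $p_z$ over $z$ is at least $1/W$ times the uniform distribution on $\Omega$. For some $z$, its expected mean rank is therefore at least $2^{n-1}/W$. Dividing gives both bounds. □

## 7 Conclusion and perspectives

Clustering a sales history so as to minimise the mean rank is intractable, even very approximately. Yet for a fixed number $K$ of trees of bounded width, one ranking comes within a constant factor of the best forest. It can be computed in polynomial time from the marginals of order $K$, and cannot be obtained from those of any lower order.

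This study is theoretical, and we have run no experiments. The constants are large and have not been optimised, and the exponent in Proposition 7 grows quickly with $\ell$ and $d$. It would be useful to compare a simplified greedy list with k-means followed by tree learning on configuration data. Two theoretical questions also remain. The first is to locate the order, between $K$ and $21K$, at which the best factor stops being exponential in $K$. The second is whether good forests can be found in time polynomial in $n$ and $1/\varepsilon$ when an additive error $\varepsilon|\Omega|$ is allowed, as in Proposition 8. Proposition 1 does not rule this out.
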